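# Prefix-Optimal Max-Cover in Sublogarithmically Many Map-Reduce Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, and Tomkins showed that $O(\log^2 n\log\Delta)$ Map-Reduce steps suffice to order a family of sets so that every prefix is a $(1-1/e-\epsilon)$-approximate maximum cover. Here $n$ is the number of elements and $\Delta$ is the largest number of sets that contain one element.

For every fixed $\epsilon>0$, we compute such an ordering in $O(\log\Delta/\log\log\Delta)$ expected steps, still with logarithmic memory per machine and data of linear size. If the input has size $N$, machines have memory $N^\delta$ for a fixed $\delta>0$, and the total memory is $N\,\mathrm{polylog}\,N$, then $O(\sqrt{\log\Delta/\log\log\Delta}+\log\log N)$ steps suffice with high probability. Both results allow polynomially bounded integer weights on the elements.

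**Keywords.** Maximum cover, prefix-optimality, Map-Reduce, massively parallel computation

## 1. INTRODUCTION

Suppose a publisher wants to translate the articles that together reach the most readers, but does not know how many translations it will be able to pay for. It needs a ranking of the articles that is good wherever it is cut. Each cut is an instance of Max-$k$-Cover, and the sequential Greedy algorithm solves all of them at once, within a factor $1-1/e$.

Chierichetti, Kumar, and Tomkins [11] called this property *prefix-optimality*. They obtained it, up to $O(\epsilon)$, in $O(\epsilon^{-10}\log^2n\log\Delta)$ Map-Reduce steps, on machines too small to store even one set. The algorithm of Blelloch, Peng, and Tangwongsan [8] brings this to $O(\log^2N)$ steps on inputs of size $N$. Both algorithms descend through the possible set sizes one after another, and spend at least logarithmically many steps on each size in the worst case. The descent looks inherent, since the sets worth taking late depend on those taken early.

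**Our contributions.** We show that the descent can be avoided. For fixed $\epsilon>0$ and polynomially bounded integer element weights, we compute an ordering whose every prefix is a $(1-1/e-\epsilon)$-approximation, within the following bounds.

- With $O(\log N)$ words per machine and $O(N)$ words of data, we use $O(\log\Delta/\log\log\Delta)$ expected steps, and the output is always correct (Theorem 10). Machines perform $O(\sqrt{\log\Delta})$ operations per word read, so their time is linear in the bit length of their input. With only $O(1)$ operations per word, we use $O(\log\Delta)$ expected steps.
- With $O(N^\delta)$ words per machine, for fixed $\delta>0$, and $N\,\mathrm{polylog}\,N$ words in total, we use $O(\sqrt{\log\Delta/\log\log\Delta}+\log\log N)$ steps and succeed with high probability (Theorem 12).

We know of no earlier published algorithm with $o(\log N)$ steps on general instances in either memory regime, even for one given $k$.

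Our algorithm, MixGreedy, first lets every element search for its *level*, a rough estimate of the marginal gain at which it ought to be covered. Only a constant number of consecutive levels are hard to handle at any one prefix length. We therefore run a fractional greedy algorithm on every window of consecutive levels, with all windows in parallel. Different windows may make incompatible choices, and concatenating their outputs could lose a constant factor at each junction. We take a sliding average instead. The fractional objective is concave, so the average is as good as its constituents.

**Organization of the paper.** Section 2 fixes the notation and the models. Section 3 reviews earlier work and the ideas we borrow. Section 4 presents MixGreedy, its analysis, and its two realizations. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 The Max-$k$-Cover problem

Let $\mathcal S$ be a family of $m$ nonempty sets whose union $X$ has $n$ elements, and let $N=\sum_{S\in\mathcal S}|S|$. Each element $v$ has a positive integer weight $w_v\le N^{O(1)}$. The *degree* of $v$ is the number of sets containing it. We let $\Delta$ be the maximum degree, or $16$ if that is larger. The largest weight covered by at most $k$ sets is $\mathrm{OPT}_k$. We write $\log$ for $\log_2$.

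A *fractional solution* is a vector $x\in\mathbf R_{\ge0}^{\mathcal S}$. Its *mass* is $|x|=\sum_Sx_S$, and the *load* of $v$ is $y_v(x)=\sum_{S\ni v}x_S$. For weights $u\ge0$ put
$$F_u(x)=\sum_vu_v\left(1-e^{-y_v(x)}\right),\qquad F=F_w.$$
This is the expected weight covered when each $S$ is taken independently with probability $1-e^{-x_S}$. It is monotone and concave in $x$.

We also use the linear programming bound
$$P(t)=\max_{|x|\le t}\sum_vw_v\min\{1,y_v(x)\}.$$
We have $F(x)\le P(|x|)$. Moreover, $P(t)$ is nondecreasing and $P(t)/t$ is nonincreasing.

### 2.2 The Map-Reduce model

A word has $\Theta(\log N)$ bits. We describe computations with real numbers, since word precision adds only errors that can be absorbed into $\epsilon$. Throughout, $\epsilon$ and $\delta$ are constants in $(0,1)$. "With high probability" means with probability $1-N^{-c}$ for any desired constant $c$.

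The *streaming regime* follows [11]. The data occupy $O(N)$ words at every step. Mappers and reducers scan their input with $O(\log N)$ words of memory, in time linear in its bit length. As usual, the shuffle can sort the values given to a reducer, and each step can receive $O(\log N)$ words of global parameters.

In the *sublinear regime*, also called strongly sublinear MPC, a machine stores, sends, and receives $O(N^\delta)$ words per step. The total memory is $\tilde O(N)$, where $\tilde O$ hides powers of $\log N$.

In both regimes, sorting, prefix sums, aggregation by key, and copying a value to all records with a given key take $O(1)$ steps. For the sublinear regime, see [20].

### 2.3 The guarantee of Greedy

Greedy repeatedly takes a set with the largest uncovered weight. Its first $\ell$ sets cover weight at least $G(\ell)$ [25], where
$$G(t)=\max_{k\ge1}\,(1-e^{-t/k})\,\mathrm{OPT}_k .$$

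**Definition 1.** *An ordering of $\mathcal S$ is $\epsilon$-prefix-optimal if, for every $\ell\le m$, its first $\ell$ sets cover weight at least $(1-\epsilon)G(\ell)$.*

Taking $k=\ell$ shows that every prefix of such an ordering is a $(1-1/e-\epsilon)$-approximation.

The function $G(t)$ is nondecreasing and $G(t)/t$ is nonincreasing. Drawing $k$ sets independently in proportion to an optimal fractional solution gives $\mathrm{OPT}_k\ge(1-1/e)P(k)$. With $k=\lfloor t\rfloor$ we obtain
$$P(t)\le2P(\lfloor t\rfloor)\le6\,G(t)\qquad(t\ge1).\tag{1}$$

## 3. RELATED WORK

**Parallel algorithms for Max-$k$-Cover.** The ratio $1-1/e$ is the best possible in polynomial time unless P = NP [17]. The prefix-optimal algorithms [11, 8] descend from the parallel set cover algorithm of Berger, Rompel, and Shor [7]. The algorithm of [8] has linear work and depth $O(\log^3N)$, and can be simulated in $O(\log^2N)$ steps (see [12]). For set cover in the sublinear regime, Dhulipala, Dinitz, Łącki, and Mitrović [12] compress the work done for each set size but keep the descent. They use $\log^{3/2}N$ steps, up to powers of $\log\log N$.

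For a single $k$, monotone submodular functions can be maximized to within $1-1/e-\epsilon$ in $O(\log m)$ rounds of oracle queries [3, 10, 15, 16]. Constantly many Map-Reduce steps suffice when one machine can hold a whole solution or a sketch of all the sets [1, 5, 22, 23]. Bui and Vu [9] use $O(\frac mk\log\frac{em}k)$ steps with $\tilde O(n)$ memory per machine, assuming $m\le n$.

**Techniques for distributed and massively parallel algorithms.** Alternating large and small increments to reach $O(\log\Delta/\log\log\Delta)$ rounds comes from distributed vertex cover [4, 6]. Algorithm 1 adapts the bidding scheme of Ben-Basat, Even, Kawarabayashi, and Schwartzman [6] to coverage by sets of unbounded size.

Ghaffari and Uitto [19] and Onak [26] simulate many rounds at once by collecting neighborhoods in a sampled graph. This gives approximate matchings in about $\sqrt{\log N}$ steps; see [24] for recent work on that barrier. Ghaffari, Grunau, and Jin [18] pipeline the collection across phases. Section 4.2 uses both ideas.

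We also use descending thresholds [2, 7], a fractional form of parallel greedy [10], and the concavity of $F$, which Dughmi, Roughgarden, and Yan [13] exploited in mechanism design. Our levels resemble the effectiveness values of Emek and Rosén [14]. To our knowledge, the parallel search for levels and the sliding average of greedy paths are new.

## 4. THE MixGreedy ALGORITHM

The algorithm makes a constant number of parallel rounds of calls to one subroutine. The subroutine buys fractional sets at a gain of about $\lambda$ per unit of mass, until no set offers more than $\lambda$.

**Definition 2.** *Let $\lambda>0$, $0<\gamma\le1/e$, and $Y=\ln(1/\gamma)$. A fractional solution $z$ is a $(\lambda,\gamma)$-batch for weights $u\ge0$ if*

- (B1) $F_u(z)\ge(1-\gamma)\lambda|z|$, *and*
- (B2) $\sum_{v\in S:\;y_v(z)<Y}u_ve^{-y_v(z)}\le\lambda$ *for every* $S\in\mathcal S$.

To compute a batch, set
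$$\eta=\frac{\gamma}{10(Y+1)},\qquad\alpha=\max\{2,(\log\Delta)^{1/3}\},\qquad R_0=\lfloor\log_\alpha\Delta\rfloor,$$
$$\sigma=\left\lceil\frac2\eta\left(1+\frac{2\alpha(Y+1)}{\eta^2}\right)\right\rceil,\qquad R=R_0+\sigma+1 .$$
For fixed $\gamma$ we have $\sigma=O(\alpha)$ and $R=O(\log\Delta/\log\log\Delta)$.

Rescale $u$ and $\lambda$ so that $\lambda=1+3\eta$. For the current vector $x$, write $y_v=y_v(x)$, $\rho_v=u_ve^{-y_v}$, and $\rho_S=\sum_{v\in S}\rho_v$. An argument $(p)$ denotes the value at the start of iteration $p$.

**Algorithm 1** The Batch subroutine.

> Every set with $u(S)\ge1$ is *active* and has $x_S=\eta/\Delta$. All other sets have $x_S=0$.
>
> For $p=0,1,\dots$, while some set is active:
>
> 1. Let $b_v$ be the sum of $x_S$ over the active sets containing $v$. Every element that is not yet dead takes one permitted mark:
>    - *dead* (permanently), permitted if $y_v\ge Y$;
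>    - *quiet*, permitted if $y_v\le Y+1$ and $b_v\le\eta/\alpha$;
>    - *busy*, permitted if $y_v\le Y+1$ and $b_v\ge\eta/(2\alpha)$.
> 2. Let $g_S$ be the sum of $\rho_v$ over the non-dead elements of $S$, and $h_S$ the sum over its quiet elements. Simultaneously, every active set makes one permitted move:
>    - *leap*: multiply $x_S$ by $\alpha$; permitted if $h_S\ge1$;
>    - *free leap*: multiply $x_S$ by $\alpha$; permitted if $p<R_0$ and $\rho_S(s)\ge(R/\eta)\,\alpha^{2(p-s+1)}$ for some $s\le p$;
>    - *creep*: multiply $x_S$ by $1+\eta$; permitted if $h_S\le1+\eta$ and $g_S\ge1+2\eta$;
>    - *stop*: multiply $x_S$ by $1+\eta$ and become inactive; permitted if $g_S\le1+3\eta$.
>
> Return $z=x$.

Free leaps are used only in Section 4.2. The conditions overlap so that estimates suffice. Indeed, suppose that
$$|\hat g_S-g_S|\le\tfrac\eta{10}\max\{1,g_S\},\qquad|\hat h_S-h_S|\le\tfrac\eta{10}\max\{1,h_S\}.\tag2$$
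Then the following *standard rule* makes a permitted move: leap if $\hat h_S\ge1+\eta/2$; otherwise creep if $\hat g_S\ge1+5\eta/2$; otherwise stop.

**Lemma 3.** *Every execution of Batch ends within $R$ iterations and returns a $(\lambda,\gamma)$-batch.*

*Proof.* *Number of iterations.* Before a leap of either kind we have $x_S\le\eta/\alpha$. For an ordinary leap this holds because $S$ has a quiet element. For a free leap it holds because $x_S(p)\le\eta\alpha^p/\Delta$ and $p<R_0$. Since $x_S$ starts at $\eta/\Delta$, a set leaps at most $R_0$ times.

Let $p^*$ be the last iteration in which $S$ creeps. Give each element of $S$ that is not dead in that iteration the value $\rho_v(p^*)$. These values total at least $1+2\eta$. Whenever $S$ creeps, the quiet ones among these elements have total value at most $h_S\le1+\eta$, because $\rho_v$ never increases. So the busy ones carry at least an $\eta/2$ fraction of the value.

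An iteration in which $v$ is busy starts with $y_v\le Y+1$ and raises $y_v$ by at least $\eta b_v\ge\eta^2/(2\alpha)$. Hence $v$ is busy at most $1+2\alpha(Y+1)/\eta^2$ times. By double counting, $S$ creeps at most $\sigma$ times. Together with its stop, it makes at most $R$ moves.

*Property (B2).* An element with $y_v(z)<Y$ never dies. So the sum in (B2) is at most the value of $g_S$ when $S$ stopped, which is at most $\lambda$. A set that was never active has $u(S)<1$.

*Property (B1).* Let $\theta=\eta(Y+1)=\gamma/10$. We account for each source of mass. Initially all loads are at most $\eta$, so
$$F_u(x(0))\ge(1-\eta)\sum_Sx_S(0)\,u(S)\ge(1-\theta)|x(0)|.$$

Consider one iteration, and let $d_S$ be the increase of $x_S$. Define a charge $\chi_v$ as follows. If $v$ is quiet, sum $d_S$ over the sets containing $v$ that creep or make an ordinary leap. If $v$ is busy, sum only over those that creep. If $v$ is dead, let $\chi_v=0$.

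Ordinary leaps have $h_S\ge1$ and creeps have $g_S\ge1$, so these moves add mass at most $\sum_v\rho_v\chi_v$. A quiet element has $\chi_v\le\alpha b_v\le\theta$, and a busy one has $\chi_v\le\eta y_v\le\theta$. The load of $v$ grows by at least $\chi_v$, so $F_u$ grows by at least
$$\sum_v\rho_v(1-e^{-\chi_v})\ge(1-\theta)\sum_v\rho_v\chi_v .$$
Thus initialization, ordinary leaps, and creeps together add mass at most $F_u(z)/(1-\theta)$. Stops add at most $\eta|z|$.

A free leap in iteration $p$ that is justified by iteration $s$ adds at most
$$\alpha^{p-s+1}x_S(s)\le\frac\eta R\,\alpha^{-(p-s+1)}\,x_S(s)\rho_S(s).$$
Since $ye^{-y}\le1-e^{-y}$, we have $\sum_Sx_S(s)\rho_S(s)=\sum_vu_vy_v(s)e^{-y_v(s)}\le F_u(z)$. Summing over $p\ge s$, over $S$, and over $s<R$ shows that free leaps add at most $\eta F_u(z)$.

Altogether, $(1-\eta)|z|\le F_u(z)(1+\eta)/(1-\theta)$. As $\lambda=1+3\eta$, this gives $F_u(z)\ge(1-\theta-5\eta)\lambda|z|\ge(1-\gamma)\lambda|z|$. □

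**Levels.** We next sort the elements by scale. A *stage* is a collection of calls to Batch that run in parallel.

Let $M_v$ be the largest weight of a set containing $v$. There is one *test* for every integer $j$. An element $v$ that takes test $j$ passes automatically if $2^j\le M_v/\Delta$, and fails automatically if $2^j>M_v$. Let $U_j$ consist of the other elements that take it. We compute a $(2^j,1/e)$-batch $\hat z^j$ for the restriction of $w$ to $U_j$. An element $v\in U_j$ passes if $y_v(\hat z^j)\ge1$, and fails otherwise.

Let $q=\lceil\sqrt{\log\Delta}\rceil$. In the first stage, each element takes all tests divisible by $q$, of which only $O(q)$ are not automatic. It then chooses a multiple $j_0$ of $q$ such that it passed $j_0$ and failed $j_0+q$. In the second stage it takes the tests strictly between these two. Finally it chooses as its *level* some $j$ such that it passed $j$ and failed $j+1$.

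The outcomes need not be monotone in $j$. What matters is that each test is run only once. Let $X_j$ be the set of elements of level $j$. Let $z^j$ be $\hat z^j$ plus the indicator vector of the sets with $2^j\Delta\le w(S)<2^{j+1}\Delta$.

**Lemma 4.** *For every integer $j$:*

1. $y_v(z^j)\ge1$ *for all* $v\in X_j$;
2. $F(z^j)\ge2^j|z^j|/4$;
3. *in every set, the elements of level below $j$ weigh at most $6\cdot2^j$.*

*Proof.* If $v\in X_j$ passed test $j$ automatically, then $2^j\Delta\le M_v<2^{j+1}\Delta$, because it failed test $j+1$. Otherwise $y_v(\hat z^j)\ge1$. This proves part 1.

Any $i$ sets of weight at least $2^j\Delta$ cover weight at least $2^ji$. Together with (B1), this shows that each of the two summands of $z^j$ has value at least $(1-1/e)2^j$ times its mass. The summand of larger mass gives part 2.

For part 3, note that all elements of $S\cap X_i$ failed test $i+1$. If one of them failed automatically, then $w(S)<2^{i+1}$. Otherwise (B2), with $Y=1$, gives $w(S\cap X_i)\le e\,2^{i+1}$. In both cases $w(S\cap X_i)\le6\cdot2^i$, and we sum over $i<j$. □

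Let $W_j$ be the weight of the elements of level at least $j$, and put $\tau_j=W_j/2^j$. Then $\tau_{j-1}\ge2\tau_j$. For $t\ge1$, let $j(t)$ be the least $j$ with $\tau_j\le t$, and let $V(t)=2^{j(t)}t$. The next lemma shows that $j(t)$ is the relevant level for solutions of mass $t$.

**Lemma 5.** *Let $t\ge1$, $j=j(t)$, and $V=V(t)$. Then:*

1. $W_j\le V$ *and* $P(t)\le7V$;
2. $|z^i|\le28\,t\,2^{j-i}$ *for all* $i\ge j+5$;
3. $V\le96\,G(t)$.

*Proof.* The definition of $j(t)$ gives $W_j\le V$. Lemma 4(3) then gives $P(t)\le W_j+6\cdot2^jt\le7V$.

Suppose $2^i>4P(t)/t$. By Lemma 4(2), $P(|z^i|)\ge2^i|z^i|/4$. Since $P(s)/s$ is nonincreasing, this forces $|z^i|<t$, and therefore
$$|z^i|\le4P(t)/2^i.\tag3$$
Part 2 follows from (3) and part 1.

Now choose $i_0$ with $8P(t)/t\le2^{i_0}<16P(t)/t$. By (3), the vector $\sum_{i\ge i_0}z^i$ has mass at most $t$. By Lemma 4(1), $W_{i_0}\le P(t)\le2^{i_0}t$. Hence $j\le i_0$ and $V\le16P(t)$. Part 3 follows from (1). □

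**Windows.** From now on, $L\ge8$ is a power of two, $\gamma=1/L$, $Y=\ln L$, and $H=2\log L$. Note that $6\le H\le L$.

For an integer $a$, *window $a$* consists of the elements with level in $[a-2L,\,a+L]$. Let $F^a$ be $F$ restricted to these elements. Put $\lambda_i=12\cdot2^{a+L}(1-\gamma)^i$, and let $I=O(L^2)$ be the first index with $\lambda_I\le2^{a-2L}$.

Starting from $x_0=0$, we obtain $x_i$, for $i=1,\dots,I$, by adding to $x_{i-1}$ a $(\lambda_i,\gamma)$-batch for the weights $u^{i-1}$. These weights are
$$u^i_v=\begin{cases}w_ve^{-y_v(x_i)}&\text{if $v$ is in the window and }y_v(x_i)<Y,\\0&\text{otherwise.}\end{cases}$$
All windows run in parallel, so this takes $I$ stages.

Let $x^a(t)$ be the point of mass $t$ on the polygonal path $x_0,\dots,x_I$, and let $x^a(t)=x_I$ for $t>|x_I|$. Let $\phi_a(t)$ interpolate the values $F^a(x_i)$ in the same way. By concavity, $F^a(x^a(t))\ge\phi_a(t)$. The elements above the window will be covered separately, so we credit the window with
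$$c_a(t)=\phi_a(t)+(1-\gamma)W_{a+L+1}.$$

**Lemma 6.** *For all $t\ge0$, we have $c_a(t)\ge(1-\gamma)^2G(t)-7t\,2^{a-2L}$.*

*Proof.* Fix $k$, and let $Q$ be the largest weight that $k$ sets cover inside the window. Every set has $u^i(S)\le\lambda_i$. For $i=0$ this is Lemma 4(3), and for $i\ge1$ it follows from (B2). Every element of the window satisfies
$$w_v\le u^i_v+w_v\left(1-e^{-y_v(x_i)}\right)/(1-\gamma).$$
Summing over the elements covered by the best $k$ sets gives
$$Q\le k\lambda_i+F^a(x_i)/(1-\gamma).\tag4$$

Let $\psi(t)=\phi_a(t)+\lambda_I\max\{0,t-|x_I|\}$. On the piece that starts at $x_i$, we have $\psi\ge F^a(x_i)$ and $\psi'\ge(1-\gamma)^2\lambda_i$. The latter follows from (B1) if $i<I$, and from the definition if $i=I$. By (4),
$$\psi'\ge\frac{1-\gamma}k\big((1-\gamma)Q-\psi\big).$$
Since $\psi(0)=0$, we get
$$\psi(t)\ge(1-\gamma)\left(1-e^{-(1-\gamma)t/k}\right)Q\ge(1-\gamma)^2(1-e^{-t/k})Q.$$

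By Lemma 4(3), $\mathrm{OPT}_k\le W_{a+L+1}+Q+6k\,2^{a-2L}$. Multiply this by $(1-\gamma)^2(1-e^{-t/k})$, and use $1-e^{-t/k}\le\min\{1,t/k\}$ and $\psi(t)\le\phi_a(t)+t\,2^{a-2L}$. Maximizing over $k$ proves the lemma. □

**The sliding average.** For $t\ge1$ and $j=j(t)$, define
$$x(t)=\frac1L\sum_{a\ge j}x^a\big(\min\{t,\tau_{a-L}\}\big)+\sum_{i>j+H}2^{(i-j)/2}z^i,\qquad c(t)=\frac1L\sum_{a=j}^{j+L-1}c_a(t).\tag5$$
Thus window $a$ joins the average at time $\tau_a$ and is frozen at time $\tau_{a-L}$. The second sum covers the high levels, with multipliers that will make the rounding reliable.

**Lemma 7.** *Every coordinate of $x(t)$ is nondecreasing in $t$. Moreover,*
$$|x(t)|\le(1+70\gamma)t\qquad\text{and}\qquad F(x(t))\ge c(t)\ge(1-O(\gamma))\,G(t).$$

*Proof.* Monotonicity holds because $j(t)$ is nonincreasing and every path $x^a$ is nondecreasing.

The $L$ windows with $j\le a<j+L$ have $\tau_{a-L}>t$. They contribute the average of their points $x^a(t)$, which has mass at most $t$. The windows with $a\ge j+L$ contribute mass at most $\gamma\sum_{i\ge j}\tau_i\le2\gamma t$. Call the second sum in (5) $\bar z$. By Lemma 5(2), its mass is at most $28t\sum_{d>H}2^{-d/2}\le68\gamma t$. This proves the bound on $|x(t)|$.

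Let $j\le a<j+L$. An element above window $a$ has level greater than $j+H$, so its load under $\bar z$ is at least $2^{H/2}=L$. Hence $F(x^a(t)+\bar z)\ge c_a(t)$. Monotonicity and concavity of $F$ give $F(x(t))\ge c(t)$.

Finally, for these windows the error term in Lemma 6 is at most $7\cdot2^{-L}V(t)$. This is $O(\gamma)G(t)$ by Lemma 5(3). □

**Rounding.** A *trial* gives the sets independent *entry times* $E_S\in[1,\infty]$, with $\Pr[E_S\le t]=1-e^{-x_S(t)}$. Let $\mathcal C(t)=\{S:E_S\le t\}$. For an integer parameter $t_0$, the *checkpoints* are the numbers $(1+\gamma)^it_0\le m$ with $i\ge0$. The trial *succeeds* if, at every checkpoint $t$,
$$|\mathcal C(t)|\le(1+71\gamma)t\quad\text{and}\quad\mathcal C(t)\text{ covers weight at least }c(t)-2\gamma V(t).\tag6$$
All the quantities in (6) are known to the algorithm.

**Lemma 8.** *There is $\beta=\beta(\gamma)>0$ such that, for all $t_0$ above a constant depending on $\gamma$, a trial fails with probability at most $\exp(-\beta t_0^{1/3})$.*

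*Proof.* We use the following bound [27, Corollary 3.2]. Let $Z$ be a nonnegative monotone submodular function of independent bits, with marginal values at most $B$ and mean $\mu$. Then $\Pr[Z\le\mu-s]\le\exp(-s^2/(2\mu B))$ for $s>0$.

Fix a checkpoint $t$, and let $j=j(t)$ and $V=V(t)$. By Lemma 7 and a Chernoff bound, the first condition of (6) fails with probability $\exp(-\Omega(\gamma^2t))$.

Let $d=\lfloor\frac23\log t\rfloor$, which is at least $H$ when $t_0$ is large. Call an element *high* if its level exceeds $j+d$. The high elements weigh at most $W_j\le V$, and each has load at least $t^{1/3}$ under $x(t)$. By Markov's inequality, their uncovered weight exceeds $\gamma V$ with probability at most $e^{-t^{1/3}}/\gamma$.

Let $Z$ be the covered weight of the other elements. By Lemma 4(3), its marginal values are at most $12\cdot2^{j+d}\le12Vt^{-1/3}$. Its mean satisfies $\mu\le P(10t)\le70V$. Therefore
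$$\Pr[Z\le\mu-\gamma V]\le\exp(-\gamma^2t^{1/3}/1680).$$

The sum of $\mu$ and the weight of the high elements is at least $F(x(t))\ge c(t)$. So the second condition of (6) holds outside the two events just bounded. The checkpoints grow geometrically, and summing over them proves the lemma. □

**Algorithm 2** The MixGreedy algorithm.

> 1. Run Greedy for $k_0=Lt_0$ steps, or until everything is covered. Delete the covered elements. If none remain, go to line 5.
> 2. Compute the levels of the remaining instance.
> 3. Compute the paths of all its nonempty windows in parallel.
> 4. Repeat trials until one succeeds.
> 5. Output the sets of line 1, then the sets with finite entry time in order of entry, then all the other sets.

**Theorem 9.** *The output of MixGreedy is $O(\gamma)$-prefix-optimal. In particular, it is $\epsilon$-prefix-optimal for a suitable $L=\Theta(1/\epsilon)$.*

*Proof.* Prefixes of length at most $k_0$ have the guarantee of Greedy. So do all prefixes if line 1 covers everything. Otherwise consider a length $\ell=k_0+\ell'$. If $\ell'<10t_0$, then $\ell\le(1+10\gamma)k_0$, and the first $k_0$ sets already cover $G(k_0)\ge G(\ell)/(1+10\gamma)$.

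Suppose $\ell'\ge10t_0$. Let $t$ be the largest checkpoint with $(1+71\gamma)t\le\ell'$. Then $t\ge(1-O(\gamma))\ell'$, and the prefix contains $\mathcal C(t)$. Let $G'$ be the function $G$ of the remaining instance. By (6) and Lemmas 5(3) and 7, the sets of $\mathcal C(t)$ cover remaining weight at least $(1-O(\gamma))G'(\ell')$.

Fix $k$. Line 1 covers some weight $A\ge(1-e^{-k_0/k})\mathrm{OPT}_k$, and the optimum of the remaining instance is at least $\mathrm{OPT}_k-A$. Hence
$$A+G'(\ell')\ge\mathrm{OPT}_k-e^{-\ell'/k}(\mathrm{OPT}_k-A)\ge(1-e^{-\ell/k})\,\mathrm{OPT}_k .$$
Maximizing over $k$ completes the proof. □

### 4.1 Realization in Map-Reduce

**Theorem 10.** *Fix $\epsilon>0$. In the streaming regime, there are randomized algorithms that always output an $\epsilon$-prefix-optimal ordering and take, respectively,*

1. *$O(\log\Delta/\log\log\Delta)$ steps in expectation;*
2. *$O(\log\Delta/\log\log\Delta+\log^{3/4}N)$ steps with high probability;*
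3. *$O(\log\Delta)$ steps in expectation.*

*The first two perform $O(\sqrt{\log\Delta})$ arithmetic operations per word read, and the third performs $O(1)$.*

*Proof.* We keep a record for every membership $v\in S$. An iteration of Batch aggregates by element to find the marks, and then by set to apply the standard rule. No free leaps are made. An iteration takes $O(1)$ steps, as does a step of Greedy. By Lemma 3, the $I+2$ stages take $O(R)$ steps. It remains to bound the data and to implement the trials.

*Windows.* An element lies in $3L+1$ windows, and each window makes $I$ calls. So the calls and their results occupy $O(1)$ words per membership. There are $O(\log N)$ nonempty levels and windows. The numbers $W_j$, $|x_i|$, and $F^a(x_i)$ therefore form a global table of $O(\log N)$ words.

*Levels.* Here a membership takes part in $O(q)$ calls, and we pack their states together. In one call, the state of a set is an activity bit and two move counters, each at most $R$. An element supplies its mark and, unless it is dead, its load rounded to a multiple of $\eta/100$. Together with $w_v$, this is accurate enough for (2). A membership thus needs $O(q\log\log\Delta)=O(\log N)$ bits for all its calls.

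A reducer keeps $O(1)$ accumulators per call, and it serves $O(q)$ calls. For an element this is clear. In the first stage, a set $S$ is active in test $j$ only if $2^j/(1+3\eta)\le w(S)<2^j\Delta$, which leaves $O(q)$ multiples of $q$. In the second stage we use the key $(S,j_0)$.

*Trials.* By (5), $x_S(t)$ is a sum with one term for each stored coordinate of $S$. A term is that coordinate times an explicit nondecreasing function of $t$, determined by the global table. For each term, draw an independent exponential variable of mean one, and find the first $t\ge1$ at which the term reaches it. The minimum of these times has the distribution required of $E_S$.

Each element then finds the earliest entry time of a set containing it. Sorting and prefix sums verify (6) and produce the ordering. So a trial takes $O(1)$ steps.

For part 1, take $t_0$ to be a large constant. By Lemma 8, the expected number of trials is $O(1)$.

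For part 2, take $t_0=\Theta(\log^{3/4}N)$. A trial then fails with probability $\exp(-\Omega(\log^{1/4}N))$, so $O(\log^{3/4}N)$ trials suffice with high probability.

For part 3, find the levels by binary search. Each element first takes the tests divisible by $2^{\lceil\log\log\Delta\rceil}$, of which $O(1)$ are not automatic. In each later stage it tests the midpoint of an interval whose lower end it passed and whose upper end it failed. Every test still belongs to just one stage, so Lemma 4 holds.

There are now $O(\log\log\Delta)$ stages, which take $O(\log\Delta)$ steps in all. In each stage a membership takes part in $O(1)$ calls, which we key by $(S,j)$. The stored results take $O((\log\log\Delta)^2)$ bits per membership. A trial reads them one stage at a time, in $O(\log\log\Delta)$ steps. □

### 4.2 Realization with sublinear memory

With more memory, a machine can simulate many iterations of Batch on a sampled neighborhood. A set whose residual weight is far above the threshold would need too many samples. Free leaps let such a set move without consulting its elements.

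**Lemma 11.** *For fixed $\gamma$ and $\delta$, Batch can be executed in the sublinear regime in $O(\sqrt{\log\Delta/\log\log\Delta}+\log\log N)$ steps, with high probability.*

*Proof.* An initial segment of the first $R_0$ iterations is divided into *blocks*, by a deterministic schedule given below. The first iteration of a block is a *boundary*. At each boundary we compute all $y_v$ and $\rho_S$ exactly. Each set also records the last iteration for which the boundaries so far justify a free leap. Iterations after the last block are executed one at a time.

*A sampled execution.* Let $K=C\alpha\log N$ for a large constant $C$. For every iteration $p$ and membership $v\in S$, draw two independent uniform numbers in $[0,1]$. For a boundary $s\le p$, define a directed graph $\Gamma(s,p)$ as follows.

- It has the arc $v\to S$ if $y_v(s)<Y$ and the first number is below $\pi_S=\min\{1,K\alpha^{p-s}x_S(s)\}$.
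- It has the arc $S\to v$ if the second number is below $\pi_v=\min\{1,K\rho_v(s)\}$ and no boundary up to $s$ justifies a free leap of $S$ in iteration $p$.

As $s$ grows, $y_v(s)$ does not decrease, while $\alpha^{-s}x_S(s)$ and $\rho_v(s)$ do not increase. Hence
$$\Gamma(s',p)\subseteq\Gamma(s,p)\qquad\text{for boundaries }s\le s'\le p.\tag7$$

Iteration $p$ uses $\Gamma(s,p)$, where $s$ is the boundary of its own block. An element with $y_v(s)\ge Y$ is marked dead. Every other non-dead element computes
$$\hat y_v=\sum_{v\to S}x_S(p)/\pi_S,$$
and the same sum $\hat b_v$ restricted to active sets.

The state at the start of iteration $p$ is independent of the numbers drawn for that iteration. So these estimates are unbiased, and each summand with $\pi_S<1$ is at most $1/K$. Let $\zeta=\eta/(100(Y+1))$. By a Chernoff bound, with high probability $|\hat y_v-y_v|\le\zeta\max\{y_v,\eta/\alpha\}$, and likewise for $\hat b_v$.

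The element is marked dead if $\hat y_v\ge Y+\frac12$. Otherwise it is marked quiet if $\hat b_v\le3\eta/(4\alpha)$, and busy if not. These marks are permitted, and every non-dead element has $|\hat y_v-y_v|\le\eta/100$.

An active set makes a free leap whenever a boundary justifies one. Otherwise it sums $u_ve^{-\hat y_v}/\pi_v$ over its non-dead out-neighbors to get $\hat g_S$, and over its quiet out-neighbors to get $\hat h_S$. It then applies the standard rule.

Condition on the elements' estimates. The means of the two sums are within a factor $e^{\pm\eta/100}$ of $g_S$ and $h_S$, and each summand with $\pi_v<1$ is at most $2/K$. So (2) holds with high probability. By a union bound, we have described a valid execution of Batch.

*Degrees.* Let $B$ be a block of length $T$, and let $s$ be a boundary no later than its start. Let $\Gamma(s,B)$ be the union of the graphs $\Gamma(s,p)$ for $p\in B$, with each arc labeled by its $p$. Suppose all these $p$ satisfy $p<s+d$.

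Given the state at $s$, an element has expected out-degree at most $TKY\alpha^d$. A set has arcs labeled $p$ only if $\rho_S(s)<(R/\eta)\alpha^{2d}$, so its expected out-degree is at most $TK(R/\eta)\alpha^{2d}$. With high probability, then,
$$\text{every out-degree in }\Gamma(s,B)\text{ is at most }\alpha^{\kappa+2d},\tag8$$
where $\kappa\ge1$ is an integer, fixed in advance, with $\kappa\log\alpha=O(\log\log N)$.

*The schedule.* Blocks are grouped into *epochs*. Suppose an epoch is to start at iteration $R_0-r$. Let $T=2^J$ be the largest power of two with
$$1\le T\le\frac\delta{12}\min\left\{\sqrt r,\ \frac r\kappa\right\}.$$
If there is none, then $r=O(\kappa)$, and we form no more blocks. Otherwise the epoch has $\lfloor r/(2T)\rfloor$ blocks $B_0,B_1,\dots$ of length $T$, with boundaries $s_0,s_1,\dots$. It spans between $r/4$ and $r/2$ iterations.

Since $x_S(s)\le\alpha^{s-R_0}$, we have $\pi_S\le K\alpha^{-r/2}$ throughout the epoch. Also $\alpha^r\le\Delta=O(N)$. So with high probability, in each graph $\Gamma(s,B)$ of the epoch, only $\tilde O(N\alpha^{-r/2})$ elements have an outgoing arc.

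*The pipeline.* The epoch runs in *ticks* $i=-J,-J+1,\dots$, and tick $i\ge0$ executes block $B_i$. Put $s_i=s_0$ for $i<0$. At tick $i$, for every $0\le\ell\le J$ such that $B_{i+\ell}$ exists, we list all nonempty walks in $\Gamma(s_i,B_{i+\ell})$ that start at an element and have at most $2T/2^\ell$ arcs.

Apply (8) with $d=(\ell+1)T$. The number of such walks from one element is at most
$$2\alpha^{(\kappa+2(\ell+1)T)\,2T/2^\ell}\le2\alpha^{2\kappa T+4T^2}\le2\alpha^{\delta r/2}=O(N^{\delta/2}).$$
A walk has polylogarithmic size, so the walks from one element fit on one machine. All the lists together occupy $\tilde O(N\alpha^{-r/2})\cdot\alpha^{\delta r/2}=\tilde O(N)$ words.

The lists with $\ell=J$ contain walks of at most two arcs, and are built directly. For $\ell<J$, the previous tick listed the walks of up to half the required length for the same block. By (7), it did so in a supergraph. We discard the walks that use an arc no longer present. We keep the others, and also extend each one of full length by every surviving walk from its endpoint. That endpoint is an element, since the length is even. These joins take $O(1)$ steps by sorting and copying, as their outputs satisfy the bounds above.

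To execute $B_i$, gather each element's list for $\ell=0$ on one machine, together with the boundary states of the vertices on its walks. By induction on $f$, the mark and estimates of $v$ in the $f$-th iteration of the block are determined by the data on its walks of at most $2f-1$ arcs. So the machine computes them for the whole block. An element with no outgoing arc needs no data.

Next, one aggregation gives every set its values $\hat g_S$ and $\hat h_S$ for all $T$ iterations, from which it computes its moves. This yields the state at the next boundary. A tick therefore takes $O(1)$ steps.

*The total.* An epoch has at most $J+r/(2T)=O(\sqrt r+\kappa)$ ticks. The values of $r$ decrease geometrically from $R_0$, so there are $O(\log\alpha)$ epochs. Together they take $O(\sqrt{R_0}+\kappa\log\alpha)$ steps. By Lemma 3, only $O(\kappa+\sigma)$ iterations remain after the last block. Since $\sigma=O(\sqrt{R_0})$ and $\kappa\log\alpha=O(\log\log N)$, the lemma follows. □

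**Theorem 12.** *Fix $\epsilon,\delta>0$. With $O(N^\delta)$ words per machine and $\tilde O(N)$ words in total, an $\epsilon$-prefix-optimal ordering can be computed with high probability in*
$$O\left(\sqrt{\frac{\log\Delta}{\log\log\Delta}}+\log\log N\right)$$
*steps.*

*Proof.* Run MixGreedy with $t_0$ a large constant. It has $O(1)$ stages, each with $O(\log N)$ nonempty calls. Execute the calls of a stage in parallel by Lemma 11. Then run $O(\log N)$ trials in parallel, each as in Section 4.1. By Lemma 8, one of them succeeds with high probability, and Theorem 9 applies. □

### 4.3 Discussions

**A single value of $k$.** If only one $k\le m$ matters, then $\Delta$ can be replaced by $O(m/k)$ in Theorems 10(1) and 12. We use the frequency reduction of [1, 9]. For $k<2/\epsilon$, run Greedy. Otherwise draw $\lfloor\epsilon k\rfloor$ uniformly random sets, and discard all elements of degree above $\frac{2m}{\epsilon k}\ln\frac2\epsilon$.

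Each discarded element is missed with probability at most $\epsilon/2$. So with probability at least $1/2$, the sample covers a $1-\epsilon$ fraction of the discarded weight. This can be checked and repeated, in parallel in the sublinear regime. Adding the first $k-\lfloor\epsilon k\rfloor$ sets of our ordering for the remaining elements gives a $(1-1/e-O(\epsilon))$-approximation.

**The number of iterations of Batch.** Let the sets be the edges of a graph with unit vertex weights, let $C^*$ be a minimum vertex cover, and let $z$ be a $(3/2,1/10)$-batch. By (B2), the vertices of load at least $\ln(4/3)$ form a vertex cover, and it has size $O(|z|)$. By (B1), $1.35|z|\le F(z)\le|C^*|+|z|$. So this cover is a constant-factor approximation.

Such a cover requires $\Omega(\log\Delta/\log\log\Delta)$ rounds of communication between neighbors [21]. As a function of $\Delta$, Lemma 3 is therefore optimal among procedures that communicate only along memberships. This is not a lower bound for general Map-Reduce algorithms.

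## 5. CONCLUSIONS

For fixed $\epsilon$, a prefix-optimal ordering reduces to a constant number of parallel stages of one threshold problem. This gives $O(\log\Delta/\log\log\Delta)$ expected steps with logarithmic memory. With memory $N^\delta$ it gives the square root of that bound, plus $O(\log\log N)$.

We have not optimized the dependence on $\epsilon$ or run experiments, and the constants in the analysis are large. It would be useful to have a practical form of the sliding average, and a deterministic rounding that takes equally few steps.
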